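# A PROJECTION PROOF OF DUALITY FOR ELLIPTIC CONTROL PROBLEMS IN NON-REFLEXIVE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clason and Kunisch showed that elliptic control problems with measures or functions of bounded variation as controls are dual to box constrained problems in a Hilbert space. We give a short proof of this result in their setting: a bounded Lipschitz domain in two or three dimensions, and an operator whose adjoint defines an equivalent norm on $H^2\cap H^1_0$. The state equation is understood by transposition. The predual problem is a projection, and its variational inequality already says that the projection defines an admissible control. Expanding one square shows that this control is the unique minimizer. No duality theorem, compactness argument or regularity theory for measure data is used. For measures, we also give a brief proof that the Moreau–Yosida regularization converges strongly.

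## 1. Introduction

The subject of this note is the duality theory of the problem

$$
\begin{cases}
\displaystyle\min_{(y,u)\in L^2(\Omega)\times\mathcal X}\ J(y,u):=\frac12\|y-z\|_{L^2}^2+\alpha\|u\|_{\mathcal X}\\
\text{s.t. } Ay=u,
\end{cases}
\tag{$\mathcal P_{\mathcal X}$}
$$

with $\mathcal X$ either the space $\mathcal M(\Omega)$ of bounded measures or the space $\mathrm{BV}(\Omega)$. Here $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded connected Lipschitz domain, $z\in L^2(\Omega)$ and $\alpha>0$. The operator $A$ is linear, elliptic and of second order. Of the standing hypothesis in [6] we keep only the part on its adjoint:

$$
\|A^*\cdot\|_{L^2}\ \text{ is an equivalent norm on }\ \mathcal W:=H^2(\Omega)\cap H^1_0(\Omega).
\tag{A}
$$

The main result of Clason and Kunisch [6, Thms. 2.4 and 2.11] identifies $(\mathcal P_{\mathcal X})$ as the dual of a quadratic problem with box constraints and relates the two solutions. They obtain well-posedness from Stampacchia's theory [13] and existence from the direct method, and then apply the Fenchel duality theorem. Casas, Clason and Kunisch [4] derive the optimality system for measures from the primal side. That route needs a minimizer to start from, which is supplied by weak-$*$ compactness. The treatment of positive measures in [7] uses both the direct method and Fenchel duality.

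We instead construct the optimal control from the predual solution $p^*$. The variational inequality for $p^*$ states that a certain linear functional is bounded on a ball of the supremum norm. This functional is therefore a measure, and the same inequality gives the exact bound on its norm that closes the duality gap. Existence, uniqueness, strong duality and the optimality system all follow at once. For measures, the only tools are the projection theorem and the Riesz representation theorems. For $\mathrm{BV}(\Omega)$, one representation lemma is added. It replaces a density statement in [6] that can fail (Rem. 2.6).

The geometry behind the proof is Moreau's decomposition [12]. Dual problems were recognized as projections in [5] for total variation and in [8] for measures. The closest argument we know is that of Bhaskar, Tang and Recht [2, Lem. 2], who verify the absence of a duality gap from the projection inequality in finite dimensions. There the question of whether the minimizer lies in the control space does not arise. Reading a bounded functional $v\mapsto(y,A^*v)$ as the measure $Ay$ is also standard (*cf.* [7, Sect. 2]). Our contribution is to combine these ideas so that they replace the existence theory and the duality theorem together.

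After the background below, Section 2 proves the duality theorems for measures (Sect. 2.1) and for functions of bounded variation (Sect. 2.2). Section 3 treats the regularization of the box constraints in the case of measures.

### 1.1. Notation and background

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, $\|\cdot\|_\infty$ for the supremum norm, and $\langle\cdot,\cdot\rangle$ for duality pairings.

#### 1.1.1. Measures and the state equation

Let $C_0(\Omega)$ be the space of continuous functions on $\overline\Omega$ that vanish on $\partial\Omega$. By the Riesz theorem, its dual is isometric to $\mathcal M(\Omega)$. Since $n\le3$, the space $\mathcal W$ embeds continuously and densely in $C_0(\Omega)$. Hence $\mathrm{BV}(\Omega)\subset\mathcal M(\Omega)\subset\mathcal W^*$. For $y\in L^2(\Omega)$ and $u\in\mathcal W^*$, the equation $Ay=u$ means

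$$
(y,A^*v)=\langle u,v\rangle\qquad\text{for all }v\in\mathcal W.
\tag{1.1}
$$

In particular, $y$ determines $u$.

In [6], the operator $A^*:\mathcal W\to L^2(\Omega)$ is invertible (see (2.7) and (2.22) there). Then (1.1) has exactly one solution $y$ for each $u$, and for measures it is the very weak solution of [6, (2.1)]. Indeed, both definitions prescribe $\int_\Omega yf\,dx=\langle u,(A^*)^{-1}f\rangle$ for all $f\in C_0(\Omega)$, and these values determine $y\in L^1(\Omega)$. Our proofs do not need invertibility (*cf.* Rem. 2.3).

#### 1.1.2. Functions of bounded variation

Fix any norm $|\cdot|$ on $\mathbb R^n$, with dual norm $|\cdot|_*$, and use $|\cdot|$ to define $\|p\|_\infty$ for vector fields. The maximum norm gives the box constraints of [6]. The space $\mathrm{BV}(\Omega)$ consists of those $u\in L^1(\Omega)$ for which the seminorm

$$
\|u\|_{\mathrm{BV}}:=\sup\Big\{\int_\Omega u\operatorname{div}p\,dx:\ p\in C_c^\infty(\Omega)^n,\ \|p\|_\infty\le1\Big\}
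\tag{1.2}
$$

is finite. For $\varphi\in W^{1,1}(\Omega)$, it equals $\int_\Omega|\nabla\varphi|_*\,dx$.

We use two textbook facts. The first is the Sobolev–Poincaré inequality [1, Rem. 3.50]: there is $\kappa>0$ such that every $u\in\mathrm{BV}(\Omega)$, with mean value $\bar u$, satisfies

$$
\|u-\bar u\|_{L^{n/(n-1)}}\le\kappa\|u\|_{\mathrm{BV}}.
\tag{1.3}
$$

The second is that every $u\in\mathrm{BV}(\Omega)$ admits $\varphi_k\in W^{1,1}(\Omega)$ with

$$
\varphi_k\to u\ \text{ in }L^1(\Omega),\qquad\limsup_{k\to\infty}\int_\Omega|\nabla\varphi_k|_*\,dx\le\|u\|_{\mathrm{BV}}.
\tag{1.4}
$$

This is [1, Thm. 3.9], whose construction works for any norm. One takes $\varphi=\sum_j\rho_j*(\zeta_ju)$, with a locally finite smooth partition of unity $(\zeta_j)$ and mollifiers $\rho_j$. Then

$$
\nabla\varphi=\sum_j\rho_j*(\zeta_jDu)+\sum_j\big[\rho_j*(u\nabla\zeta_j)-u\nabla\zeta_j\big].
$$

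The first sum has mass at most $\|u\|_{\mathrm{BV}}$. The second sum and $\varphi-u$ are arbitrarily small in $L^1$ if the supports of the $\rho_j$ are small enough.

#### 1.1.3. Projections and dual problems

If $S$ is a nonempty closed convex subset of a Hilbert space, each point $x$ has a unique nearest point $s^*\in S$. It is characterized by $(s^*-x,s-s^*)\ge0$ for all $s\in S$.

The conjugate of a functional $\mathcal F$ is $\mathcal F^*(q)=\sup_p[\langle q,p\rangle-\mathcal F(p)]$. By the Fenchel dual of $\min_p\mathcal F(p)+\mathcal G(\Lambda p)$ we mean the problem $\min_q\mathcal F^*(\Lambda^*q)+\mathcal G^*(-q)$. With this convention, strong duality says that the two optimal values add up to zero. Only these definitions will be used.

## 2. Existence and optimality conditions

Both predual problems involve the functional

$$
D(v):=\frac12\|A^*v+z\|^2-\frac12\|z\|^2,\qquad v\in\mathcal W.
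$$

Whenever $Ay=u$ and $v\in\mathcal W$, expanding the square on the right and using (1.1) gives

$$
\frac12\|y-z\|^2+D(v)=\frac12\|A^*v+z-y\|^2+\langle u,v\rangle.
\tag{2.1}
$$

This identity also yields the conjugate of $D$:

$$
D^*(u)=\min\Big\{\frac12\|y-z\|^2:\ Ay=u\Big\},\qquad u\in\mathcal W^*.
\tag{2.2}
$$

Indeed, (2.1) shows that $\langle u,v\rangle-D(v)\le\frac12\|y-z\|^2$, with equality if $y=A^*v+z$. A state of this form exists, because $(A^*\cdot,A^*\cdot)$ is an equivalent inner product on $\mathcal W$ and so represents the functional $u-(z,A^*\cdot)$.

### 2.1. Controls in $\mathcal M(\Omega)$

The predual problem for measures is

$$
\min_{p\in K}D(p),\qquad K:=\{p\in\mathcal W:\ \|p\|_\infty\le\alpha\}.
\tag{$\mathcal P^*_{\mathcal M}$}
$$

As in [6], we dualize it with $\mathcal F=D$, with $\Lambda$ the embedding of $\mathcal W$ in $C_0(\Omega)$, and with $\mathcal G$ the indicator function of the ball of radius $\alpha$ in $C_0(\Omega)$.

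**Theorem 2.1.** *Assume (A), and read the state equation as (1.1). Then $(\mathcal P_{\mathcal M})$ is the Fenchel dual of $(\mathcal P^*_{\mathcal M})$. The two problems have unique solutions $(y^*,u^*)$ and $p^*$, which satisfy $y^*=A^*p^*+z$ and $J(y^*,u^*)=-D(p^*)$. Moreover, $(u^*,p^*)$ is the only pair in $\mathcal M(\Omega)\times K$ with*

$$
\begin{cases}
\langle u^*,v\rangle=(A^*p^*+z,A^*v)&\text{for all }v\in\mathcal W,\\
\langle u^*,p-p^*\rangle\ge0&\text{for all }p\in K.
\end{cases}
\tag{2.3}
$$

*Proof.* By (A), the set $A^*K$ is closed and convex in $L^2(\Omega)$, and $A^*$ is injective. Minimizing $D$ over $K$ means projecting $-z$ onto $A^*K$. So there is a unique minimizer $p^*$. With $y^*:=A^*p^*+z$ and $\ell(v):=(y^*,A^*v)$, it is characterized by

$$
\ell(p)\ge\ell(p^*)\qquad\text{for all }p\in K.
\tag{2.4}
$$

For $0\ne v\in\mathcal W$, insert $p=\pm\alpha v/\|v\|_\infty$ to obtain $\alpha|\ell(v)|\le-\ell(p^*)\|v\|_\infty$. Hence $\ell$ extends to $C_0(\Omega)$ as a measure $u^*$ with

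$$
Ay^*=u^*,\qquad\alpha\|u^*\|_{\mathcal M}+\langle u^*,p^*\rangle\le0.
\tag{2.5}
$$

For any admissible pair $(y,u)$, identity (2.1) with $v=p^*$ reads

$$
J(y,u)+D(p^*)=\frac12\|y-y^*\|^2+\big[\alpha\|u\|_{\mathcal M}+\langle u,p^*\rangle\big].
\tag{2.6}
$$

The bracket is nonnegative because $\|p^*\|_\infty\le\alpha$. By (2.5), the right-hand side vanishes at $(y^*,u^*)$. It can vanish only if $y=y^*$, which forces $u=u^*$. Thus $(y^*,u^*)$ is the unique minimizer, and its value is $-D(p^*)$.

The relations (2.3) are the definition of $u^*$ together with (2.4). Conversely, they imply (2.4), so they determine $p^*$ and then $u^*$. Finally, $\mathcal G^*(-u)=\alpha\|u\|_{\mathcal M}$ by the definition of the dual norm, so (2.2) shows that the Fenchel dual is $(\mathcal P_{\mathcal M})$. $\square$

This proves [6, Thm. 2.4], together with the existence and uniqueness statements [6, Prop. 2.2, Thm. 2.3 and Cor. 2.5]. Sparsity of the control can be read off from (2.6).

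**Corollary 2.2.** *In Theorem 2.1, the positive and negative parts of $u^*$ satisfy $\operatorname{supp}u^*_\pm\subset\{x\in\Omega:\ p^*(x)=\mp\alpha\}$.*

*Proof.* The bracket in (2.6) vanishes at $u^*$. It equals $\int(\alpha+p^*)\,du^*_++\int(\alpha-p^*)\,du^*_-$, and both integrands are continuous and nonnegative. $\square$

**Remark 2.3.** If $A^*$ is only a formal adjoint, (A) does not make it surjective. Theorem 2.1 still holds, but its analogue for Stampacchia's solutions need not, so the invertibility used in [6] is a real hypothesis there. For $A=-\Delta$ on an L-shaped polygon, (A) holds and $A^*\mathcal W$ has codimension one [9, Chap. 4]. If $z\ne0$ is orthogonal to $A^*\mathcal W$, then $p^*=0$ and the predual value is zero. But $J=0$ requires $u=0$ and $y=z$, whereas Stampacchia's solution for $u=0$ is $y=0$.

### 2.2. Controls in $\mathrm{BV}(\Omega)$

Let $H^2_{\operatorname{div}}(\Omega)$ be the space of $p\in L^2(\Omega)^n$ with $\operatorname{div}p\in\mathcal W$ and zero normal trace, equipped with the graph norm. The trace condition means that

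$$
\int_\Omega p\cdot\nabla\varphi\,dx=-\int_\Omega\varphi\operatorname{div}p\,dx\qquad\text{for all }\varphi\in H^1(\Omega).
\tag{2.7}
$$

The predual problem is now

$$
\min_{p\in K_{\operatorname{div}}}D(\operatorname{div}p),\qquad K_{\operatorname{div}}:=\{p\in H^2_{\operatorname{div}}(\Omega):\ \|p\|_\infty\le\alpha\}.
\tag{$\mathcal P^*_{\mathrm{BV}}$}
$$

Following [6], we dualize it with $\mathcal F$ the indicator function of $K_{\operatorname{div}}$, with $\Lambda=-\operatorname{div}$, and with $\mathcal G(v)=D(-v)$ on $\mathcal W$.

The role of $K$ is taken by $C:=\operatorname{div}K_{\operatorname{div}}\subset\mathcal W$, and that of the Riesz theorem by the next lemma. Part (i) is the known description of the ball in Meyer's $G$-norm (*cf.* [11] and [10, Cor. 3.5]). We prove it by the Hahn–Banach argument familiar from [3].

**Lemma 2.4.**

*(i) A function $v\in\mathcal W$ lies in $C$ if and only if $\langle u,v\rangle\le\alpha\|u\|_{\mathrm{BV}}$ for all $u\in\mathrm{BV}(\Omega)$. In particular, $C$ is closed and convex, and $C=-C$.*

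*(ii) For $\ell\in\mathcal W^*$, we have $\sup_C\ell=\alpha\|u\|_{\mathrm{BV}}$ if $\ell$ is represented by some $u\in\mathrm{BV}(\Omega)$, and $\sup_C\ell=\infty$ otherwise.*

*Proof.* (i) Let $v=\operatorname{div}p$ with $p\in K_{\operatorname{div}}$. Since $p$ and $v$ are bounded, (2.7) extends by density to $\varphi\in W^{1,1}(\Omega)$. It gives

$$
|\langle\varphi,v\rangle|\le\alpha\int_\Omega|\nabla\varphi|_*\,dx\qquad\text{for all }\varphi\in W^{1,1}(\Omega),
\tag{2.8}
$$

and (1.4) yields the asserted inequality.

Conversely, that inequality implies (2.8). Hence $\nabla\varphi\mapsto-\langle\varphi,v\rangle$ is a well-defined linear functional of norm at most $\alpha$ on a subspace of $L^1(\Omega;(\mathbb R^n,|\cdot|_*))$. A Hahn–Banach extension is represented by a field $p$ with $\|p\|_\infty\le\alpha$. This field satisfies $\operatorname{div}p=v$ and (2.7), so $v\in C$.

(ii) If $\ell$ is represented by $u\in L^1(\Omega)$, then $\sup_C\ell\ge\alpha\|u\|_{\mathrm{BV}}$ by (1.2). If $u\in\mathrm{BV}(\Omega)$, equality holds by (i). It remains to show that $\sup_C\ell<\infty$ forces $\ell$ to be represented by an integrable function.

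By (i), (1.3) and Hölder's inequality, $C$ contains every $v\in\mathcal W$ with mean zero and $\|v\|_{L^n}\le\alpha/\kappa$. So $\ell$ is bounded in the $L^n$-norm on the functions of mean zero. Fix $\psi\in\mathcal W$ with $\int\psi=1$. Writing $v=(v-\psi\int v)+\psi\int v$ shows that $\ell$ is bounded in the $L^n$-norm on all of $\mathcal W$. It is therefore represented by some $u\in L^{n/(n-1)}(\Omega)$. $\square$

**Theorem 2.5.** *Assume (A), and read the state equation as (1.1). Then $(\mathcal P_{\mathrm{BV}})$ is the Fenchel dual of $(\mathcal P^*_{\mathrm{BV}})$ and has a unique solution $(y^*,u^*)$. Problem $(\mathcal P^*_{\mathrm{BV}})$ has a solution, and all its solutions $p^*$ have the same divergence. They satisfy $y^*=A^*\operatorname{div}p^*+z$, $J(y^*,u^*)=-D(\operatorname{div}p^*)$ and*

$$
\begin{cases}
\langle u^*,v\rangle=(A^*\operatorname{div}p^*+z,A^*v)&\text{for all }v\in\mathcal W,\\
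\langle u^*,\operatorname{div}(p-p^*)\rangle\ge0&\text{for all }p\in K_{\operatorname{div}}.
\end{cases}
\tag{2.9}
$$

*Proof.* By (A) and Lemma 2.4(i), we can project $-z$ onto $A^*C$. This gives the unique minimizer $v^*$ of $D$ over $C$. The solutions of $(\mathcal P^*_{\mathrm{BV}})$ are exactly the $p^*\in K_{\operatorname{div}}$ with $\operatorname{div}p^*=v^*$.

Put $y^*:=A^*v^*+z$ and $\ell(v):=(y^*,A^*v)$. Then $\ell\ge\ell(v^*)$ on $C=-C$, so $\sup_C\ell=-\ell(v^*)$. By Lemma 2.4(ii), $\ell$ is represented by some $u^*\in\mathrm{BV}(\Omega)$ with $\alpha\|u^*\|_{\mathrm{BV}}+\langle u^*,v^*\rangle=0$. In particular, $Ay^*=u^*$ and (2.9) holds.

For any admissible pair $(y,u)$, identity (2.1) gives

$$
J(y,u)+D(v^*)=\frac12\|y-y^*\|^2+\big[\alpha\|u\|_{\mathrm{BV}}+\langle u,v^*\rangle\big].
$$

The bracket is nonnegative by Lemma 2.4(i), so the right-hand side is nonnegative and vanishes exactly at $(y^*,u^*)$. Finally, the dual functional at $q\in\mathcal W^*$ is $\sup_Cq+D^*(q)$. By Lemma 2.4(ii) and (2.2), minimizing it is problem $(\mathcal P_{\mathrm{BV}})$. $\square$

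**Remark 2.6.** Theorem 2.5 contains [6, Prop. 2.9, Thms. 2.10 and 2.11], with the sign of $z$ in the first line of [6, (2.28)] corrected. The proof in [6] relies on the density of $C_c^\infty(\Omega)^n$ in $H^2_{\operatorname{div}}(\Omega)$, which fails on the unit ball. There $v(x)=x_1(1-x\cdot x)$ lies in $\mathcal W$ and has mean zero, so by the proof of Lemma 2.4 it is the divergence of some $p\in H^2_{\operatorname{div}}(\Omega)$. Since $v\notin H^2_0(\Omega)$, this $p$ is not a limit of compactly supported smooth fields.

## 3. Regularization of the box constraints

For computation, [6] replaces $(\mathcal P^*_{\mathcal M})$ by the minimization over $\mathcal W$ of

$$
D_c(p):=D(p)+\frac c2\big\|\max(0,|p|-\alpha)\big\|^2,\qquad c>0.
$$

The functional $D_c$ is continuous, and $D_c-\frac12\|A^*\cdot\|^2$ is convex. Hence $D_c$ has a unique minimizer $p_c$, and

$$
D_c(p)\ge D_c(p_c)+\frac12\|A^*(p-p_c)\|^2\qquad\text{for all }p\in\mathcal W.
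\tag{3.1}
$$

With $\lambda_c:=c\max(0,p_c-\alpha)+c\min(0,p_c+\alpha)$, the Euler equation is

$$
(A^*p_c+z,A^*v)+(\lambda_c,v)=0\qquad\text{for all }v\in\mathcal W.
\tag{3.2}
$$

The convergence result [6, Thm. 3.1] can also be proved without compactness, using the classical monotonicity of the optimal values in penalty methods. We obtain it with strong in place of weak convergence of the multipliers.

**Theorem 3.1.** *Assume (A), and let $p^*$ and $u^*$ be as in Theorem 2.1. As $c\to\infty$, we have $p_c\to p^*$ in $\mathcal W$ and $\lambda_c\to-u^*$ in $\mathcal W^*$, both in norm.*

*Proof.* Let $m_c:=D_c(p_c)$, so that $m_c\le D_c(p^*)=D(p^*)$. For $d\ge c$, inequality (3.1) gives

$$
m_d\ge D_c(p_d)\ge m_c+\frac12\|A^*(p_d-p_c)\|^2.
$$

Thus $m_c$ increases to a finite limit, and $p_c$ is Cauchy in $\mathcal W$, with limit $\tilde p$. Since $D\ge-\frac12\|z\|^2$, the penalty terms are bounded as $c\to\infty$, which forces $\tilde p\in K$. Also $D(\tilde p)=\lim D(p_c)\le D(p^*)$, so $\tilde p=p^*$. Finally, (2.3) and (3.2) give

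$$
\langle\lambda_c+u^*,v\rangle=(A^*(p^*-p_c),A^*v),
$$

which tends to zero uniformly for $v$ in the unit ball of $\mathcal W$. $\square$

## 4. Conclusion

Under assumption (A), the duality theorems of [6] follow from one projection and the identity (2.1). The control space enters only in describing the linear functionals that are bounded on the predual feasible set. For measures this description is the Riesz theorem, and for functions of bounded variation it is Lemma 2.4.
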